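# Code without Partition: learning to compress graphs within one nat per edge

Claude

*Autonomous unpublished manuscript*

## Abstract

Do we need to find the building blocks of a graph in order to profit from them? Dictionary-based graph compressors search for a set of recurring subgraphs, for their frequencies, and for a decomposition of the data into copies of them. The search is NP-hard and is carried out by heuristics. We show that it can be skipped. We give a deterministic one-pass compressor whose running time is polynomial in the size of the list of candidate subgraphs. On every dataset it matches the ideal code length of the best dictionary model, up to $(1+\varepsilon)\log_2\mathrm e$ bits per edge and $1/\varepsilon$ times the cost of that dictionary, simultaneously for all $\varepsilon\in(0,1]$. The subgraphs may overlap and may have any size. As a consequence, one polynomial-time code attains, to first order, the entropy of unlabelled random graphs with clustering, for all average degrees from a constant to $o(n)$. Finally, we prove that the constant $\log_2\mathrm e\approx1.44$ is optimal among compressors that access the model through approximate sums, and that under the random 3XOR hypothesis a linear overhead is unavoidable in polynomial time.

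## 1 Introduction

Compression lives on repetition. For sequences, the Lempel–Ziv algorithm is efficient and asymptotically matches every finite-state compressor on every input [2]. For graphs, the natural repeated units are small subgraphs, and many methods describe a graph by a dictionary of subgraphs and a list of their occurrences [3–7].

The Partition and Code (PnC) framework of Bouritsas, Loukas, Karalias and Bronstein [1] turns this into a learning problem: minimise the total description length jointly over the dictionary, its probabilities and the decomposition. Its authors ask whether partitioning is necessary (their Section 4.1) and whether the optimal decomposition can be found (their Appendix B.5), and they suspect that the latter is NP-hard. Behind both questions lies a more basic one. Can an efficient compressor reach the *code length* of the optimal solution?

Three obstacles stand in the way.

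*O1. Choosing the decomposition.* An edge may lie in many candidate subgraphs. Selecting among them is a covering problem, and the likelihood of a graph with $n$ vertices and $m$ edges is a sum over all its covers. In general, the log-likelihood is NP-hard to approximate within $c\,m\log n$ bits for some $c>0$ (Proposition 1).

*O2. Choosing the dictionary.* The value of one subgraph depends on which others are present, and there are exponentially many dictionaries. The usual Bayesian mixture is therefore an exponentially long sum of intractable terms.

*O3. Forgetting the labels.* The vertex order accounts for up to $\log n!$ bits, which in a sparse graph is a constant fraction of the total.

**The Code without Partition (CwP) framework.** Our compressor never commits to a decomposition. It rests on two ideas. *(a) Keep a weight on every candidate subgraph.* The vertex pairs are read one at a time, and each is predicted from the weight passing through it. A non-edge deletes that weight. An edge adds one unit of weight, shared among the candidates that contain it. *(b) Treat the dictionary in the same way.* A second level of weights, with the same budget of one unit per edge, tracks which atoms are useful. The decoder repeats both updates, so no dictionary is transmitted.

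**Theoretical results.** For a known model, CwP loses at most one nat ($\log_2\mathrm e$ bits) per edge against the exact likelihood, on every input (Theorem 1). Our main result is that almost the same guarantee holds against all dictionaries and all probabilities at once (Theorem 2). For comparison, the plain description of an edge in a sparse graph costs about $\log n$ bits. We deduce a universal code for unlabelled random graphs with clustering (Theorem 3), and we give two lower bounds on the overhead (Theorem 4).

## 2 Related work

**Subgraph dictionaries.** Description length has been used to discover substructures since SUBDUE [3]. The benchmark closest to ours is Wegner's [4], which minimises description length over all subgraph covers and is optimised there by a greedy heuristic. Later methods use sampling, stochastic search or reinforcement learning [1, 5–7], and KRIMP [8] plays a similar role for itemsets. The analysis of [1] compares encodings for a given partition. To our knowledge, no efficient compressor was known to come within a constant number of bits per edge of the best cover.

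**Theory-driven compressors.** Optimal codes are known for Erdős–Rényi graphs [11], stochastic block models [12] and locally tree-like graphs [13]. The guarantee of [13] concerns the term of order $n$ that remains after subtracting $m\log n$. In the random graphs with clustering of Bollobás, Janson and Riordan [9], the coefficient of $m\log n$ itself changes. One could try to recover the hidden subgraphs first, but for triangles exact recovery is impossible once the degree reaches $n^{2/5}$ [10]. Shuffle coding [14, 15] removes the vertex order given a code for labelled graphs. Our Step 3 uses the older device of letting a spanning forest name the vertices (see [16]), adapted to a predictor that is not permutation invariant.

**Approximate inference and online learning.** Our models are noisy-OR networks with deterministic links. Provable learning algorithms for noisy-OR networks require structural assumptions [19, 20]. Step 1 is an intensity filter in the spirit of Mahler's [18], and Lemma 1 is the standard exponential tilting that also underlies variational bounds for noisy-OR networks [17]. The update in Step 2 is related to Soft-Bayes [22]. Hazan and Ma [21] proposed avoiding hardness in unsupervised learning by leaving the model class. An additive $\log\mathrm e$ also occurs in minimum entropy set cover [23], which concerns the entropy of an assignment of given elements to sets. We are not aware of a log-loss guarantee like Theorem 1 or 2 in these works.

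## 3 Preliminaries

We write $\log$ for the binary logarithm, $\ln$ for the natural logarithm and $\mathbb H$ for entropy in bits.

**Graphs.** A dataset $\mathcal G$ consists of one or more graphs whose vertex counts are known to the decoder. Let $\Omega$ be the disjoint union of their sets of vertex pairs, and let $M=|\Omega|$. We identify $\mathcal G$ with its edge set $E\subseteq\Omega$ and put $m=|E|$. The isomorphism class of a graph $G$ is $[G]$.

**Atoms.** An *atom* $a$ is a probability distribution $\pi_a$ on non-empty subsets $S\subseteq\Omega$, called its *placements*. A *universe* $\mathfrak U$ is a finite set of atoms with codeword lengths $\mathrm L(a)$ satisfying $\sum_a2^{-\mathrm L(a)}\le1$. Its *size* is the number of bits needed to list the codewords, the placements and their rational probabilities.

The main example is the *homogeneous universe* $\mathfrak U_k$ for one graph on $n\ge k$ vertices. Its atoms are the connected graphs with $2$ to $k$ vertices, and $\pi_a$ is uniform on the copies of $a$ in the complete graph. For fixed $k$, we have $\mathrm L(a)=O_k(1)$ and the size is polynomial in $n$. General atoms also allow placements that depend on known vertex attributes.

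**Dictionary models.** A *model* is a dictionary $D\subseteq\mathfrak U$ with rates $\lambda_a\in(0,M]$ for $a\in D$. It draws independent counts $z_{a,S}\sim\mathrm{Poisson}(\lambda_a\pi_a(S))$ and outputs the union of the placements with $z_{a,S}>0$. A count vector whose union is $E$ is a *cover* of $\mathcal G$, and $|z|$ is its number of non-zero entries. The likelihood is
$$p_\lambda(\mathcal G)=\sum_{z\text{ a cover of }\mathcal G}p_\lambda(z).$$
Over $\mathfrak U_k$ these are the Poisson versions of the homogeneous models of [9], with no restriction to constant degree. We charge a dictionary for its atoms and for two integers per atom:
$$\mathrm L(D)=\sum_{a\in D}\big(\mathrm L(a)+2\log(M+1)+3\big).$$

**Sequential codes.** A predictor visits the pairs $x\in\Omega$ in some order and announces a probability $q_x$ that $x$ is an edge. Put
$$q(\mathcal G)=\prod_{x\in E}q_x\prod_{x\notin E}(1-q_x).$$
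Arithmetic coding turns a polynomial-time predictor into a polynomial-time prefix code of length at most $-\log q(\mathcal G)+2$. All our bounds on $q(\mathcal G)$ hold for every visiting order.

## 4 The Code without Partition (CwP) framework

### 4.1 Step 1. Predicting edges under a known model

Give each placement the weight $\mu(S)=\sum_a\lambda_a\pi_a(S)$. At the pair $x$, compute
$$r=\sum_{S\ni x}\mu(S),\qquad q_x=\frac r{1+r}.\tag{1}$$
Then update every $S\ni x$. If $x$ is a non-edge, set $\mu(S)$ to zero. If $x$ is an edge, divide $\mu(S)$ by $q_x$.

### 4.2 Step 2. Learning the dictionary

Now only the universe is known. For each atom $a$ and each $i\in\{1,\dots,M\}$, create an *expert* $h=(a,i)$, which represents the guess that $a$ has rate $i$. It starts with weight $\theta_h=2^{-\mathrm L(a)}/M$ and with its own placement weights $\mu_h(S)=i\,\pi_a(S)$. At the pair $x$, compute
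$$\rho_h=\sum_{S\ni x}\mu_h(S),\qquad s_h=\frac{\rho_h}{1+\rho_h},\qquad r=\frac1M+\sum_h\theta_hs_h,\qquad q_x=\frac r{1+r}.\tag{2}$$
Then, for every $h$ and every $S\ni x$:

- If $x$ is a non-edge, multiply $\theta_h$ by $1-s_h$ and set $\mu_h(S)$ to zero.
- If $x$ is an edge, multiply $\theta_h$ by $c_h$ and $\mu_h(S)$ by $u_h$, where
$$c_h=1+\frac{s_h}r,\qquad u_h=\frac{1+r}{r+s_h}=\frac1{q_xc_h}\ge1.\tag{3}$$

Thus the factor $1/q_x$ of Step 1 is split between the atom and its placements. The factors $u_h$ and the updated weights $\theta_h$ are rounded down to $\lceil\log M\rceil+2$ significant bits. We write $\mathrm L_{\rm CwP}(\mathcal G)$ for the length of the resulting arithmetic code.

### 4.3 Step 3. Removing the vertex order

To send one graph up to isomorphism, the encoder relabels it during a breadth-first search. Both sides run the predictor of Step 2. They keep a queue of labels and the set $W$ of unused labels. Whenever the queue is empty, the least label of $W$ moves to the queue, and the encoder gives it to any unlabelled vertex. A label $i$ removed from the queue is processed as follows.

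1. Let $b_i$ be the number of unlabelled neighbours of its vertex. These numbers are sent in unary at the start of the message, in at most $2n$ bits.
2. Both sides scan the pairs $\{i,j\}$ with $j\in W$ and *choose* their values, at no cost. If $u$ of these pairs remain and $b$ edges are still to be placed, the current pair $x$ is declared an edge exactly when $q_x\le b/u$. The predictor is updated with the chosen value.
3. The pairs $\{i,j\}$ with $j$ in the queue are arithmetic coded.
4. The labels that received an edge in item 2 move from $W$ to the queue. The encoder gives them to the $b_i$ unlabelled neighbours in any order.

Item 2 chooses labels that the predictor finds unlikely, so that expensive predictions fall on bits that are never sent. We write $\mathrm L_{\text{CwP-S}}(G)$ for the total length.

## 5 Theoretical analysis: one nat per edge

We begin with a known model.

**Theorem 1.** *For every model and every dataset with $p_\lambda(\mathcal G)>0$, the predictor of Step 1 satisfies $q(\mathcal G)\ge\mathrm e^{-m}p_\lambda(\mathcal G)$.*

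Our main theorem removes the knowledge of the model.

**Theorem 2.** *The code of Step 2 is encoded and decoded deterministically in time polynomial in $M$ and the size of $\mathfrak U$. For every dataset $\mathcal G$, every model $(D,\lambda)$ and every $\varepsilon\in(0,1]$, put*
$$R_\varepsilon=(1+\varepsilon)\,m\log\mathrm e+\mathrm L(D)/\varepsilon+7.$$
*Then:*

*(2a)* $\ \mathrm L_{\rm CwP}(\mathcal G)\le-\log p_\lambda(\mathcal G)+R_\varepsilon$.

*(2b)* $\ \mathrm L_{\rm CwP}(\mathcal G)\le-\log p_\lambda(z)-|z|\log\mathrm e+R_\varepsilon$ *for every cover $z$ of $\mathcal G$.*

We make three remarks.

(a) The algorithm does not depend on $\varepsilon$. The best choice gives
$$R_\varepsilon\le m\log\mathrm e+\mathrm L(D)+2\sqrt{m\,\mathrm L(D)\log\mathrm e}+7.$$
The overhead therefore tends to one nat per edge whenever $\mathrm L(D)=o(m)$. The data need not come from any model.

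(b) Suppose that $\pi_a$ is uniform on $N_a$ placements, and that a cover uses $n_a\le M$ of them, each once. Taking $\lambda_a=n_a$ in (2b) and using $(N_a/n_a)^{n_a}\le\binom{N_a}{n_a}$ gives
$$\mathrm L_{\rm CwP}(\mathcal G)\le\sum_{a\in D}\log\binom{N_a}{n_a}+R_\varepsilon.$$
The sum is the data term of the subgraph cover objective of [4].

(c) A partition into connected blocks is a special cover, in which each cut edge is a copy of the one-edge atom. In (2b) the leading overhead is $m-|z|$ nats, to which cut edges contribute nothing.

We next turn to unlabelled graphs.

**Theorem 3.** *Fix $k$ and use the universe $\mathfrak U_k$. The code of Step 3 runs in polynomial time, and its decoder returns a graph isomorphic to the input. For every model:*

*(3a) Every connected graph $G$ of maximum degree $\Delta$ satisfies, for all $\varepsilon\in(0,1]$,*
$$\mathrm L_{\text{CwP-S}}(G)\le-\log p_\lambda([G])+R_\varepsilon+n\log(4\Delta)+\log n.$$

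*(3b) If $G\sim p_\lambda$ has expected average degree $d$, then*
$$\mathbb E[\mathrm L_{\text{CwP-S}}(G)]\le\mathbb H([G])+\mathbb E[m]\log\mathrm e+O_k\big(n\log(2+d)\big).$$
*If $2k^2\le d=o(n)$, the right-hand side is $(1+o(1))\,\mathbb H([G])$.*

This range includes the degrees at which the hidden copies cannot be recovered [10]. The gain over vertex partitions can be an arbitrarily large factor. Consider a union of $\lambda$ random $k$-cliques, with $d\to\infty$ and $d=n^{o(1)}$. Its entropy is at most $\lambda\log(\mathrm e n^k/\lambda)=(2/k+o(1))\,\mathbb E[m]\log n$. A partition into blocks of bounded size leaves $m-O(n)$ cut edges, and the cut code of [1, Appendix B.1] spends $(1-o(1))\log n$ bits on each.

**Can the nat be saved?** Step 1 uses the model only through sums $V(\varphi)=\sum_S\mu(S)\varphi(S)$, where $\mu$ is the initial weight function and $\varphi$ is non-negative and rational. A *$\tau$-oracle* is any function that answers each such query $\varphi$ with a rational number in $[V(\varphi),(1+\tau)V(\varphi)]$. For models of total rate at most $M$, Step 1 makes $M$ queries and loses at most $m+2\tau M$ nats (Appendix A.2). Exponentially many queries do not improve the constant.

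For explicitly listed models we use the randomised form of Feige's hypothesis [25] for parity equations.

**Random 3XOR hypothesis.** For every $\eta>0$ and every sufficiently large constant $\Delta$, no randomised polynomial-time algorithm does the following. Given $\Delta\nu$ parity equations, each on three of $\nu$ Boolean variables, it accepts a uniformly random system with probability at least $1/2$, and it never accepts a system in which a $1-\eta$ fraction of the equations can be satisfied.

**Theorem 4.**

*(4a) For every $\delta>0$ there are $c,\gamma>0$ such that the following holds for all large $n$. Consider a deterministic encoder and decoder for $n$-vertex graphs, with unlimited computation, that together make at most $2^{cn}$ queries and are lossless for every model and every $2^{-cn}$-oracle. Then there are a model of total rate at most $M$ and such an oracle for which*
$$\mathbb E[m]\le\gamma M\qquad\text{and}\qquad\mathbb E[\mathrm L(G)]\ge\mathbb H(G)+(1-\delta)\,\gamma M\log\mathrm e.$$

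*(4b) Under the random 3XOR hypothesis there are constants $c>0$ and $k_0$ with the following property. No polynomial-time prefix code that is given the model as a list of placements of at most $k_0$ edges, with their rates, satisfies $\mathrm L(G)\le-\log p_\lambda(G)+c(m+n)$ for all such models and all sufficiently large graphs.*

All proofs are in Appendix A.

## 6 Conclusion

The code length of the best subgraph dictionary can be reached, up to essentially one nat per edge, without finding the dictionary or the decomposition.

The result has limits. The running time for $\mathfrak U_k$ grows like $n^{O(k)}$, and we report no experiments. One nat per edge is substantial on small molecules, where PnC spends two to three bits per edge, although one extra bit lets the encoder use the shorter of the two codes. Our benchmark does not include the block-level cut code of [1], which can exploit dense community structure. Finally, both lower bounds use inhomogeneous models. The best constant achievable in polynomial time for $\mathfrak U_k$ remains open.

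## A Theoretical analysis

### A.1 Preliminaries

**Lemma 1.** *Let $p$ and $p^*$ be the laws of vectors of independent Poisson variables with means $\alpha_j$ and $\alpha_jw_j$, respectively. If $w_j>0$ whenever $z_j>0$, then*
$$p(z)=p^*(z)\,\exp\Big(\sum_j\alpha_jw_j-\sum_j\alpha_j\Big)\prod_{j:z_j>0}w_j^{-z_j}.$$
*Moreover, $p^*(z)\le\mathrm e^{-|z|}$.*

*Proof.* The identity follows by comparing the probability mass functions. A Poisson variable takes a value $t\ge1$ with probability at most $\mathrm e^{-t}t^t/t!\le1/\mathrm e$, which gives the inequality. ∎

We also record the hardness claimed in O1. It is compatible with Theorem 1 because $q(\mathcal G)$ may be much larger than $p_\lambda(\mathcal G)$.

**Proposition 1.** *For some $c>0$, it is NP-hard to approximate $-\log p_\lambda(G)$ or $\min_z(-\log p_\lambda(z))$, the minimum being over covers of $G$, within $c\,m\log n$. This holds even when every placement has three edges.*

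*Proof.* By [24], there is $\delta>0$ for which the following is NP-hard. Given $m$ elements and a family of triples, with each element in a bounded number of triples, distinguish the existence of a perfect matching from the case where every matching has at most $(1-\delta)m/3$ triples.

Let $G$ consist of $m$ disjoint edges, one per element, and give each triple rate $1/n$. The total rate is $O(1)$, so a perfect matching is a cover of probability $\Omega(n^{-m/3})$.

Conversely, take a cover with $(1+t)m/3$ distinct triples and discard each triple that meets an earlier one. At most $tm$ are discarded, leaving a matching of at least $(1-2t)m/3$ triples. In the second case every cover therefore has $t\ge\delta/2$. A union bound over sets of triples gives $p_\lambda(G)\le2^{O(m)}n^{-(1+\delta/2)m/3}$. ∎

### A.2 Why one nat? Proof of Theorem 1

At an edge $x$ we have $r>0$, because some placement of positive rate contains $x$ and lies inside $E$.

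Let $\Lambda_0$ and $\Lambda$ be the initial and final values of $\sum_S\mu(S)$. An edge raises this sum by $r(1/q_x-1)=1$. A non-edge lowers it by $r\ge\ln(1+r)=-\ln(1-q_x)$. Hence
$$\mathrm e^{\Lambda-\Lambda_0}\le\mathrm e^m\prod_{x\notin E}(1-q_x).\tag{4}$$

During the run, $\mu(S)$ is multiplied by $w_S=\prod_{x\in S}q_x^{-1}$ if $S\subseteq E$, and by $w_S=0$ otherwise. Apply Lemma 1 with these factors. In a cover $z$ every edge is used at least once, and $q_x\le1$, so
$$\prod_{z_{a,S}>0}w_S^{-z_{a,S}}\le\prod_{x\in E}q_x.$$
With (4), this gives $p_\lambda(z)\le p^*(z)\,\mathrm e^m q(\mathcal G)$. The law $p^*$ does not depend on $z$. Summing over all covers proves the theorem. ∎

With a $\tau$-oracle, we use an answer $\tilde r\in[r,(1+\tau)r]$ in (1). An edge then adds weight $r/\tilde r\le1$, and a non-edge costs at most $(1+\tau)r$ nats. The sum of $r$ over non-edges is at most $\Lambda_0+m\le2M$. The same proof therefore loses at most $2\tau M$ further nats.

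### A.3 The price of the dictionary: proof of Theorem 2

Each rounding multiplies a number by a factor in $[\mathrm e^{-1/M},1]$. Write $\tilde u_{h,x}$ for the rounded value of $u_h$ at the edge $x$, and $\ell_{h,x}=\ln c_h\ge0$. By (3),
$$\tilde u_{h,x}\ge1,\qquad 1/\tilde u_{h,x}\le q_x\exp(\ell_{h,x}+1/M).\tag{5}$$

*Non-edges.* The sum $\sum_h\theta_h$ starts at most $1$. An edge raises it by at most $\sum_h\theta_hs_h/r\le1$. A non-edge lowers it by at least $r-1/M$. Hence $\theta_h\le m+1$ at all times, and the sum of $r$ over non-edges is at most $m+2$. It follows that
$$\prod_{x\notin E}(1-q_x)\ge\mathrm e^{-m-2}.\tag{6}$$

*One expert.* Fix $h=(a,i)$. Let $A_h$ be the sum of $\rho_h$ over non-edges, and let $\Lambda_h$ be the final value of $\sum_S\mu_h(S)$. At an edge $x$, this sum grows by at most
$$\rho_h(u_h-1)=\frac{\rho_h(1-s_h)}{r+s_h}=\frac{s_h}{r+s_h}=1-\mathrm e^{-\ell_{h,x}}.$$
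Therefore
$$\Lambda_h-i\le\sum_{x\in E}\big(1-\mathrm e^{-\ell_{h,x}}\big)-A_h.\tag{7}$$
Since $1-s_h\ge\mathrm e^{-\rho_h}$, the final $\theta_h$ is at least its initial value times $\exp(\sum_{x\in E}\ell_{h,x}-A_h-1)$. It is also at most $m+1$, so
$$\sum_{x\in E}\ell_{h,x}-A_h\le K_a:=\ln\big(2^{\mathrm L(a)}M(m+1)\big)+1.\tag{8}$$
Put $f(\ell)=\ell-1+\mathrm e^{-\ell}\ge0$. Combining (7) and (8) eliminates $A_h$:
$$\Lambda_h-i+\sum_{x\in E}f(\ell_{h,x})\le K_a.\tag{9}$$

We will also use
$$\ell\le\varepsilon+f(\ell)/\varepsilon.\tag{10}$$
This is immediate for $\varepsilon=1$. For $\varepsilon<1$, the minimum of $f(\ell)-\varepsilon\ell$ is attained at $\mathrm e^{-\ell}=1-\varepsilon$ and equals $-(1-\varepsilon)\ln(1-\varepsilon)-\varepsilon\ge-\varepsilon^2$.

*Comparison with a model.* For $a\in D$, let $i_a=\lceil\varepsilon\lambda_a\rceil\in\{1,\dots,M\}$, $h_a=(a,i_a)$ and $\lambda'_a=i_a/\varepsilon$. Since $\lambda_a\le\lambda'_a\le\lambda_a+1/\varepsilon$, every count vector satisfies
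$$p_\lambda(z)\le\mathrm e^{|D|/\varepsilon}p_{\lambda'}(z).\tag{11}$$
Apply Lemma 1 to the means $\lambda'_a\pi_a(S)$, with $w_{a,S}=\prod_{x\in S}\tilde u_{h_a,x}$ for $S\subseteq E$ and $w_{a,S}=0$ otherwise. The exponent in the lemma equals $\sum_{a\in D}(\Lambda_{h_a}-i_a)/\varepsilon$.

Let $z$ be a cover. For each edge $x$, choose one placement of $z$ that contains it, and let $a(x)$ be its atom. By (5), (10) and $f\ge0$,
$$\prod_{z_{a,S}>0}w_{a,S}^{-z_{a,S}}\le\prod_{x\in E}\frac1{\tilde u_{h_{a(x)},x}}\le\exp\Big(1+\varepsilon m+\frac1\varepsilon\sum_{a\in D}\sum_{x\in E}f(\ell_{h_a,x})\Big)\prod_{x\in E}q_x.$$
Substituting this into Lemma 1 and using (9), (11) and (6), we obtain
$$p_\lambda(z)\le p^*(z)\,q(\mathcal G)\exp\Big((1+\varepsilon)m+3+\frac1\varepsilon\sum_{a\in D}(K_a+1)\Big)\le p^*(z)\,q(\mathcal G)\,2^{R_\varepsilon-2}.\tag{12}$$
The last step uses $m\le M$, $2\log\mathrm e<3$ and $3\log\mathrm e<5$.

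Again $p^*$ does not depend on $z$. Summing (12) over covers gives
$$-\log q(\mathcal G)+2\le-\log p_\lambda(\mathcal G)+R_\varepsilon,\tag{13}$$
which proves (2a). Using $p^*(z)\le\mathrm e^{-|z|}$ in (12) proves (2b).

*Running time.* There are $M|\mathfrak U|$ experts and $M$ steps. Since $r\ge1/M$, each $\tilde u_{h,x}$ lies in $[1,M+1]$. Each $\mu_h(S)$ is zero or its initial value times at most $M$ such numbers. By (7), $A_h\le2M$, so $\theta_h$ never falls below $\mathrm e^{-2M-1}$ times its initial value. All stored numbers thus have polynomially many bits, and (2) and (3) can be evaluated exactly in polynomial time. ∎

### A.4 The price of the vertex order: proof of Theorem 3

**Lemma 2.** *If $G$ has $\kappa$ components, then*
$$\mathrm L_{\text{CwP-S}}(G)\le-\log p_\lambda([G])+R_\varepsilon+2n+\sum_i\log b_i!+\big(\kappa\log n-\log|\mathrm{Aut}(G)|\big).$$

*Proof.* Since $0<q_x<1$, item 2 of Step 3 chooses a non-edge when $b=0$ and an edge when $b=u$. It therefore places exactly $b_i$ edges. Each pair is visited once, when its first endpoint is processed, and the decoder obtains the relabelled graph $G'\cong G$.

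In item 2, a chosen edge has predicted probability at most $b/u$, and a chosen non-edge has predicted probability at most $1-b/u$. These bounds are the successive probabilities for drawing a uniform $b_i$-subset of $W$. If $W$ has $w_i$ elements at that moment, their product is $1/\binom{w_i}{b_i}$. These bits are not transmitted, so
$$\mathrm L_{\text{CwP-S}}(G)\le2n+2-\log q(G')-\sum_i\log\binom{w_i}{b_i}.$$
The set $W$ shrinks from size $n$ to size $0$, losing one label at each of the $\kappa$ roots and $b_i$ labels at step $i$. Hence
$$\prod_i\binom{w_i}{b_i}\ge\frac{n!}{n^\kappa\prod_ib_i!}.$$
Now apply (13) to $G'$ and use $p_\lambda([G])=p_\lambda(G')\,n!/|\mathrm{Aut}(G)|$. ∎

Part (3a) follows from $\kappa=1$, $b_i\le\Delta$ and $\sum_ib_i\le n$. For (3b), we bound the expectation of each term of Lemma 2.

*Rates.* Every pair is an edge with probability $t=d/(n-1)$, so the copies using it have total rate $-\ln(1-t)$. This rate is $O_k(1)$ because $\lambda_a\le M$, and it is therefore $O_k(t)$. Atoms have no isolated vertices, so the copies containing a given vertex have total rate $\beta=O_k(d)$. By symmetry, those containing two given vertices have total rate $\beta_2=O_k(d/n)$.

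*Dictionary.* Take $\varepsilon=1/(2+d)$. Then $\varepsilon\mathbb E[m]\le n$, and $\mathrm L(D)/\varepsilon=O_k((2+d)\log n)=O_k(n\log(2+d))$.

*Degrees.* For every $y>0$ we have $\ln b!\le b\ln y+b^2/y$. The degree of a vertex is at most $k$ times a $\mathrm{Poisson}(\beta)$ variable, so $\mathbb E\sum_ib_i^2=O_k(n(2+d)^2)$. Taking $y=(2+d)^2$ gives $\mathbb E\sum_i\log b_i!=O_k(n\log(2+d))$.

*Components.* If $d\ge n^{1/3}$, then $\kappa\log n\le3n\log d$. Suppose that $d<n^{1/3}$. Call a component *tree-like* if the incidence graph between its vertices and its sampled copies, counted with multiplicity, is a tree. At most $n/\log n$ components have more than $\log n$ vertices.

Explore the component of a given vertex by processing its discovered vertices one at a time. When processing $v$, reveal the copies that contain $v$ and no previously processed vertex. Given the past, these have their original Poisson law. A cycle in the incidence graph can arise only if a revealed copy contains another already discovered vertex, or if two copies revealed at this step share a vertex other than $v$. The probability that the component has at most $\log n$ vertices and is not tree-like is therefore at most
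$$(\beta_2\log n+n\beta_2^2)\log n=O_k(n^{-1/3}\log^2n).$$
If $\kappa'$ counts the tree-like components, it follows that $\mathbb E[\kappa-\kappa']\log n=O_k(n)$.

A tree-like component with $s$ vertices is determined by a rooted plane tree with at most $2s$ nodes and, for each copy, an atom and an ordering of its vertices. There are thus at most $C^s$ isomorphism types, where $C=C(k)$. Give each type of size $s$ the weight $(2C)^{-s}$. These weights sum to at most $1$. If the types occur with multiplicities $j_1,j_2,\dots$, the multinomial theorem gives
$$|\mathrm{Aut}(G)|\ge j_1!\,j_2!\cdots\ge\kappa'!\,(2C)^{-n}\ge n^{\kappa'}(2\mathrm eC)^{-n}.$$
Hence $\kappa'\log n-\log|\mathrm{Aut}(G)|=O_k(n)$. This proves the inequality in (3b).

*First-order optimality.* Fix an order of the pairs, and let $\alpha_x$ be the total rate of the placements whose first pair is $x$. Then $\sum_x\alpha_x=\sum_a\lambda_a\ge2\mathbb E[m]/k^2$.

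Condition on all copies whose first pair precedes $x$. They determine all earlier bits, and they leave $x$ uncovered with probability at least $1-t$. In that case $x$ is an edge with probability $1-\mathrm e^{-\alpha_x}$, which lies between $(1-t)\alpha_x$ and $t$. By the chain rule,
$$\mathbb H(G)\ge(1-t)^2B,\qquad B=\frac{2\,\mathbb E[m]}{k^2}\log\frac1t.$$
Suppose that $2k^2\le d=o(n)$. Then $t=\mathbb E[m]/M\to0$ and $\mathbb E[m]\ge k^2n$. The function $y\log(M/y)$ increases for $y<M/\mathrm e$, so $B\ge(2-o(1))\,n\log n$. Therefore
$$\mathbb H([G])\ge\mathbb H(G)-\log n!\ge(1/2-o(1))B=\omega(\mathbb E[m]).$$
The overhead in (3b) is $O_k(\mathbb E[m])$, which completes the proof. ∎

### A.5 The constant is optimal: proof of Theorem 4a

We construct a model in which the placements that generated $G$ are hidden among exponentially many others that also fit inside $G$. Removing the generating placements then changes no answer of the oracle.

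*The model.* Fix a small rational $\gamma\in(0,1/4)$ and put
$$\alpha=\gamma(1-\gamma),\qquad k=\lceil\sqrt M\,\rceil,\qquad N=\gamma M/k,\qquad R=\big\lceil(\mathrm e^{3\gamma}/\alpha)^k\big\rceil.$$
A list of $k$-subsets of $\Omega$ defines a model in which each member has rate $N/R$. Let $\mathcal F$ be a list of $R$ independent uniform $k$-subsets. A sample is the union of $Z\sim\mathrm{Poisson}(N)$ members drawn with replacement. For every fixed $\mathcal F$, we have $\mathbb E[m]\le\gamma M$ and
$$\mathbb H(G)\le\mathbb H(Z)+N\log R\le\gamma M\big(\log(1/\alpha)+3\gamma\log\mathrm e\big)+o(M).\tag{14}$$

*The oracle.* We round to a randomly shifted grid, as in [27]. Put $c=\gamma/10$, $Q=2^{cn}$, $\tau=2^{-cn}$, and
$$\eta=1/\lceil\mathrm e^{\gamma k/2}\rceil,\qquad\sigma=4N\eta,\qquad J=\lfloor\tau/(2\sigma)\rfloor.$$
Since $k\ge n/2$, we have $NQ\eta/\tau\to0$.

For each query $\varphi$, draw an independent uniform $\xi_\varphi\in\{0,\dots,J-1\}$. Its grid consists of the numbers $(1+\sigma)^i$ with $i\equiv\xi_\varphi\pmod J$. The oracle returns $0$ if $V(\varphi)=0$, and otherwise the least grid point that is at least $V(\varphi)$. This is a $\tau$-oracle, because $(1+\sigma)^J\le1+\tau$. We use the same shifts for all lists.

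A *run* on a list consists of encoding $G$ and decoding the result, with the oracle of that list. It is stopped if it exceeds $Q$ queries.

*A typical sample.* With probability $1-o(1)$, the drawn indices are distinct and $Z=j$ for some $j$ with $|j-N|\le N^{2/3}$. Condition on such indices. The drawn sets $T_1,\dots,T_j$ are independent and uniform, and the list $\mathcal F_0$ of remaining sets is independent of them.

The size of $E=\bigcup_iT_i$ has mean $(1-\mathrm e^{-\gamma}+o(1))M$. Its variance is at most $M$, since the events $x\in E$ are negatively correlated. Thus $\alpha M\le|E|\le M/2$ with probability $1-o(1)$.

Given such an $E$, the number $K$ of members of $\mathcal F_0$ inside $E$ is binomial. For large $n$ its mean is at least $(R-j)(\alpha-k/M)^k\ge\mathrm e^{2\gamma k}/2$. Hence $K\ge\eta^{-2}$ with probability $1-o(1)$.

*The runs on $\mathcal F$ and $\mathcal F_0$ agree.* Call the run on $\mathcal F_0$ *safe* if, for each of its queries with value $V_0>0$, the interval $[V_0,(1+\sigma)V_0)$ contains no grid point. This interval contains exactly one power of $1+\sigma$, and the shift of a new query is independent of the past. The run is therefore safe with probability at least $1-Q/J=1-o(1)$.

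Call a member of a list *heavy* if it contributes more than an $\eta$ fraction of $V(\varphi)$ for some query in the run on that list. At most $Q/\eta$ members are heavy. Let $\mathcal F_i$ be $\mathcal F_0$ with $T_i$ added. By symmetry, given $E$, the set $T_i$ is a uniform $k$-subset of $E$. Given $E$ and $K$, the $K+1$ members of $\mathcal F_i$ inside $E$ are therefore exchangeable, and the run depends on them symmetrically. So $T_i$ is heavy in $\mathcal F_i$ with conditional probability at most $Q/(\eta K)$. A union bound shows that, with probability $1-2NQ\eta-o(1)=1-o(1)$, no $T_i$ is heavy in its list $\mathcal F_i$.

Suppose that this holds and that the run on $\mathcal F_0$ is safe. On every query of the run on $\mathcal F_i$, the contribution of $T_i$ is at most $\eta V_0/(1-\eta)\le2\eta V_0$. By safety and induction on the queries, the runs on $\mathcal F_i$ and $\mathcal F_0$ coincide. On every query of the run on $\mathcal F_0$, the sets $T_1,\dots,T_j$ therefore contribute at most $2j\eta V_0\le\sigma V_0$ together. A second induction shows that the runs on $\mathcal F$ and $\mathcal F_0$ coincide.

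*Counting.* With probability $1-o(1)$, the decoder thus recovers $E$ from its codeword using the oracle of $\mathcal F_0$. That oracle is independent of $E$, and $E$ is uniform given its size. The probability that $E$ is the output for some string of at most $\ell$ bits is at most $2^{\ell+1}/\binom M{|E|}$. Consequently, with probability $1-o(1)$,
$$\mathrm L(G)\ge\log\binom M{\lceil\alpha M\rceil}-n\ge\alpha M\big(\log(1/\alpha)+(1-\alpha)\log\mathrm e\big)-o(M).$$
The right-hand side, up to $o(M)$, bounds the expected length from below on average over $\mathcal F$ and the shifts, and hence for some fixed choice of them. Subtracting (14) leaves
$$\gamma M\big(\log\mathrm e-O(\gamma\log(1/\gamma))\big)-o(M).$$
Choosing $\gamma$ small in terms of $\delta$ completes the proof. ∎

### A.6 Explicit models: proof of Theorem 4b

We use the split-and-mix idea of [26]: the union of three sparse random sets reveals their total parity and little else.

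*One equation.* Take $B$ disjoint vertex pairs, where $B$ is a large constant cube, and let $t=B^{-2/3}$. In this paragraph, $o(1)$ refers to $B\to\infty$. On subsets $Y$ of these pairs, define the distribution
$$f(Y)=\frac{(3t)^{|Y|}}{(1+3t)^B}.$$
For $b\in\{0,1\}$, let $f_b$ be $f$ conditioned on $|Y|\ge5$ and $|Y|\equiv b\pmod2$. Each conditioning event has probability $1/2-o(1)$, so $g=(f_0+f_1)/2$ satisfies $g\le(1+o(1))f$.

Given a bit $y$, a *share* of $y$ is drawn as follows. Flip $y$ with probability $0.01$. Then draw a subset $A$ whose size has the resulting parity, with probability proportional to $t^{|A|}$. Both normalising constants are $(1/2+o(1))(1+t)^B$.

Suppose that $s=|Y|\ge5$ and $y_1+y_2+y_3\equiv s$. The number of ordered partitions of $Y$ into three possibly empty parts with parities $y_1,y_2,y_3$ is
$$\frac18\sum_{I\subseteq\{1,2,3\}}(-1)^{\sum_{i\in I}y_i}(3-2|I|)^s\ge\frac{3^s-3}4.$$
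Since $Bt^2\to0$, we have $(1+t)^{3B}=(1+o(1))(1+3t)^B$. For large $B$, the union of independent shares of $y_1,y_2,y_3$ therefore equals $Y$ with probability at least
$$0.99^3\cdot\frac{3^s-3}4\cdot\frac{(8-o(1))\,t^s}{(1+t)^{3B}}\ge1.9\,g(Y).\tag{15}$$
If the total parity is wrong, flipping the first bit gives the lower bound $1.9\,g(Y)/99\ge2^{-6}g(Y)$. We now fix $B$.

*The reduction.* Take $\eta=0.01$ and an integer $\Delta\ge60$ for which the hypothesis holds. Given a system of $T=\Delta\nu$ equations, allot $B$ fresh disjoint pairs to each equation, so that $n=2BT$.

Split the occurrences of each variable into as few groups of size at most $\Delta$ as possible. There are at most $4\nu$ groups. Each group is an atom of rate $1$. Its placement is obtained by drawing a uniform bit and placing an independent share of that bit in the equation of each occurrence in the group. The empty placement is omitted, keeping the rates of all others, which does not change the law of the union.

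Placements have at most $k_0=B\Delta$ edges. The model can be listed in polynomial time, and it depends only on the left-hand sides of the equations. For an equation with right-hand side $b_j$, draw $Y_j\sim f_{b_j}$, and let $G=\bigcup_jY_j$. By the bounds above, $p_\lambda(G)>0$. Accept the system exactly when
$$\mathrm L(G)>-\sum_j\log g(Y_j)-0.1\,T.$$

*Random systems.* Given the left-hand sides, the $Y_j$ are independent with law $g$. By Kraft's inequality, the probability of rejection is at most $2^{-0.1T}$.

*Nearly satisfiable systems.* Suppose that an assignment satisfies $99\%$ of the equations. With probability at least $(2\mathrm e)^{-4\nu}\ge2^{-10\nu}$, every group is drawn exactly once and with the bit of that assignment. By (15) and $\log1.9>0.92$,
$$\log p_\lambda(G)-\sum_j\log g(Y_j)\ge(0.99\cdot0.92-0.01\cdot6)\,T-10\nu\ge0.6\,T.$$
Since $m+n\le3BT$, a code with the stated guarantee for $c=1/(6B)$ has $\mathrm L(G)\le-\sum_j\log g(Y_j)-0.1\,T$. The system is therefore never accepted. This contradicts the hypothesis. ∎
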